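\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title[Sharp bounds on the local number of linear regions]{Asymptotically Sharp Bounds on the Number of Linear Regions in a Local Area for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of linear regions in a ball around a data point measures the local complexity of a ReLU network. Zhu, Lin and Tang bounded it by $2^{c_1+\dots+c_s}$, where $c_k$ counts the neurons of hidden layer $k$ that may change state in the ball. For input dimension $d$ and large $c_k$, the best known bound in terms of these counts is $\Pi=\prod_k\sum_{j\le d}\binom{c_k}{j}$, and the best known constructions miss it by a factor of about $d^d/d!$ in every layer but the last. We close this gap. We construct networks that reach $\Pi$ up to a factor $1-O(d^2\log d/c_k)$ per layer, so for fixed $d$ and $s$ the maximum is asymptotic to $\prod_k c_k^d/d!$. We also lower the upper bound $\Pi$ by a factor exponential in the depth, when $d\ge4$ and the counts are large, and when $d\ge 2$ and the numbers $c_k-d$ are odd and at least $3$. In the plane, for odd counts, the two corrections have the same order. Both results also apply to the number of regions in the entire input space of a network with widths $c_1,\dots,c_s$.
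\end{abstract}

\maketitle

\section{Introduction}

A neural network with ReLU activations computes a piecewise linear function, and the number of its linear regions is a standard measure of expressivity \cite{MPCB}. For questions about one input, such as its sensitivity to adversarial perturbations, only the regions near that input matter. Zhu, Lin and Tang \cite{ZLT} gave an algorithm that certifies neurons as {\em stable} on a given ball, meaning that they keep the same state throughout it. If $C$ neurons remain uncertified, the ball meets at most $2^C$ regions.

Let $d$ be the input dimension, and let $c_k$ of the uncertified neurons lie in hidden layer $k$, for $1\le k\le s$. Since $n$ hyperplanes cut $\R^d$ into at most $\Phi_d(n)=\sum_{j=0}^d\binom nj$ cells \cite{Zas}, the bound $2^C$ can be lowered to the {\em product bound}
\[
\Pi=\prod_{k=1}^s\Phi_d(c_k).
\]
This step is known \cite{Mon,SR}. In this paper we ask for the best possible bound in terms of $d,c_1,\dots,c_s$. For $d\ge 2$ this raises two questions.

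{\bf Can the product bound be approached?} The known constructions fold each input coordinate separately \cite{MPCB,STR}. A layer of $n$ neurons then multiplies the number of regions by about $(n/d)^d$, while $\Pi$ allows about $n^d/d!$. The resulting gap $(d^d/d!)^{s-1}$ is exponential in both the dimension and the depth.

{\bf Can the product bound be lowered?} The known refinements in terms of layer sizes use regions on which the network loses rank \cite{STR,HG,Hinz}. Wide layers need not have such regions, so a different obstruction is required.

{\bf Contributions.} We answer both questions in Theorem \ref{thm:main}.
\begin{itemize}
\item We construct networks of widths $c_1,\dots,c_s$ with at least $\Pi\prod_{k<s}(1-K_d/c_k)$ distinct affine pieces in a given ball, where $K_d=8d^2\log_2(64d)$ and all $c_k>K_d$. This determines the leading constant of the maximum, locally and globally, in every dimension and at every depth.
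\item We prove an upper bound that is smaller than $\Pi$ by a factor exponential in the depth. It applies when $d\ge4$ and the $c_k$ are large, and when $d\ge2$ and the $c_k-d$ are odd and at least $3$. The gain per layer is small, as the first result shows it must be.
\item For $d=2$ and $c_1=\dots=c_s=c$ large and odd, we show that the maximum equals $\Pi\cdot\exp(-\Theta((s-1)/c))$, uniformly in the depth.
\end{itemize}

\section{Related work}

Most earlier work concerns the {\em global} count, over all of $\R^d$, for hidden widths $c_1,\dots,c_s$; see the survey \cite{HMST}. Raghu et al.\ \cite{Raghu} found an upper bound of the correct order for fixed $d$ and $s$, and Mont\'ufar \cite{Mon} proved the product bound. Serra, Tjandraatmadja and Ramalingam \cite{STR} refined it, but their bound equals $\Pi$ when all widths are at least $2d$. The layer-by-layer histogram bounds of Hinz and van de Geer \cite{HG} and Hinz \cite{Hinz} are also no smaller than $\Pi$ for wide layers, because a wide layer can have $\Phi_d(c_k)$ cells with at least $d$ active neurons on each.

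The folding construction of Mont\'ufar, Pascanu, Cho and Bengio \cite{MPCB}, as sharpened in \cite{STR}, gives
\begin{equation}\label{eq:old}
\Phi_d(c_s)\prod_{k<s}\bigl(\lfloor c_k/d\rfloor+1\bigr)^d
\end{equation}
regions when all widths are at least $3d$. This matches $\Pi$ for $d=1$ and for $s=1$. To our knowledge, the leading constant was not known in any other case. Bounds that match in order of growth are also known for other piecewise linear architectures \cite{MRZ,GEU,SL}.

For the {\em local} count, Serra and Ramalingam \cite{SR} proved a bound in terms of unstable neurons that implies the bound $\Pi$. It can also use the signs of the weights of a particular network, whereas our bounds use only the counts $c_k$. Typical local densities of regions are studied in \cite{HR,PM}. Stargalla, Hertrich and Reichman \cite{SHR} compare six definitions of a linear region and show that counting is hard. Our upper bound is for the largest of their six counts (activation patterns), and our lower bound is for the smallest (distinct affine pieces).

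\section{An Overview of Our Approach}\label{sec:overview}

Write $\sigma(t)=\max(t,0)$. Both bounds come from counting the zeros of a {\em layer map}
\begin{equation}\label{eq:layer}
F\colon\R^d\to\R^d,\qquad F(x)=L(x)+\sum_{i=1}^n\sigma(\ell_i(x))\,v_i .
\end{equation}
Here $L$ and the $\ell_i$ are affine and $v_i\in\R^d$. The $n$ terms of the sum stand for unstable neurons and $L$ stands for stable ones. A {\em cell} is a nonempty set defined by prescribing a nonzero sign for each $\ell_i$. A zero of $F$ is {\em regular} if it lies in a cell on which the Jacobian of $F$ is invertible. Let $Z_d(n)$ be the largest possible number of regular zeros. A cell contains at most one, so
\[
\delta_d(n):=\Phi_d(n)-Z_d(n)\ge0 .
\]
The same cell count is used in \cite{Pals} for fixed points of low-rank recurrent networks.

A map with $z$ regular zeros sends $z$ disjoint sets onto one neighborhood of the origin. By the composition idea of \cite{MPCB}, it multiplies the number of regions by $z$. Conversely, two consecutive layers can attain the product bound only if any $d$ neurons of the second have a common zero in every cell of the first. So we have to estimate $\delta_d(n)$ from both sides.

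A short construction already gives $Z_d(n)\sim n^d/d!$ for fixed $d$. For $m\ge4$, let $\phi\colon\R\to\R$ vanish outside $(1,m)$, equal $(-1)^i$ at $i=2,\dots,m-1$, and be affine between consecutive integers. It is a combination of $m$ ReLUs and crosses zero $m-3$ times. Take $q$ hyperplanes $\{h_j=0\}$ in general position and vectors $u_1,\dots,u_q$, any $d$ of which are independent. Put
\[
F(x)=\sum_{j=1}^q\phi\bigl(h_j(x)/\eps\bigr)u_j .
\]
For small $\eps$, only $d$ terms are nonzero near a vertex of the arrangement, and they vanish independently. Hence $F$ uses $qm$ neurons and has at least
\begin{equation}\label{eq:bundle}
\binom qd(m-3)^d
\end{equation}
regular zeros. Families of parallel hyperplanes in general position are used in \cite{GEU} to count the cells of one layer. The new point is that $\phi$ has compact support, so that all these cells are folded onto a common set.

For fixed $d$, the count \eqref{eq:bundle} has relative error of order $n^{-1/2}$ at best. To reach order $n^{-1}$, we let the output direction turn after every second neuron, by amounts arranged in a dyadic hierarchy of scales.

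For the upper bound we attach to each vertex of the arrangement the cone spanned by its $d$ vectors $v_i$. If every cell contains a zero, the cones at the vertices of any one cell are disjoint, so a given direction lies in few cones. The zeros also force the $v_i$ to be evenly spread, so a given direction or its opposite lies in many cones. In the cases that we treat, these two counts are incompatible.

\section{Bounding the local number of linear regions}

Consider a network with input $X^0\in\R^d$, hidden layers
\[
A^k=W^kX^{k-1}+b^k,\qquad X^k=\sigma(A^k)\qquad(1\le k\le s)
\]
of arbitrary widths, and an affine output. Neuron $j$ of layer $k$ is {\em active} if $A^k_j>0$ and {\em inactive} otherwise. The list of all states is the {\em activation pattern} of the input. A neuron is {\em stable} on a ball $B$ if its state is constant on $B$.

Let $R_d(c_1,\dots,c_s)$ be the largest number of activation patterns that occur on $B$, over all networks with at most $c_k$ unstable neurons in layer $k$. By rescaling, it does not depend on $B$. An upper bound on $R_d$ applies to a given network and ball with $c_k$ equal to the number of neurons of layer $k$ left uncertified by Algorithm 1 of \cite{ZLT}.

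\begin{theorem}\label{thm:main}
Let $d\ge2$, $\Pi=\prod_{k=1}^s\Phi_d(c_k)$ and $K_d=8d^2\log_2(64d)$.

{\rm(a)} For all $c_1,\dots,c_s$,
\[
R_d(c_1,\dots,c_s)\le\Pi\prod_{k=1}^{s-1}(1-\eta_k)^{1/2},\qquad
\eta_k=\frac{\delta_d(c_k)\binom{c_{k+1}}{d}}{\Phi_d(c_k)\,\Phi_d(c_{k+1})}.
\]
Here, with constants $\kappa_d>0$ and $n_d$ depending only on $d$,
\begin{align}
\delta_d(n)&\ge\frac{n-d-1}{50}&&\text{if $n-d$ is odd},\label{eq:odd}\\
\delta_d(n)&\ge\frac{\kappa_d\,n^{d-2}}{(\log n)^{\lfloor d/2\rfloor-1}}&&\text{if $d\ge4$ and $n\ge n_d$}.\label{eq:high}
\end{align}

{\rm(b)} If all $c_k>K_d$, then
\[
R_d(c_1,\dots,c_s)\ge\Pi\prod_{k=1}^{s-1}\Bigl(1-\frac{K_d}{c_k}\Bigr).
\]
Moreover, some network with hidden widths exactly $c_1,\dots,c_s$ and scalar output agrees with at least this many different affine functions on nonempty open subsets of $B$.
\end{theorem}

The theorem rests on two propositions, which are proved in Sections \ref{sec:many} and \ref{sec:few}, and on one lemma.

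\begin{prop}\label{prop:many}
For $d\ge2$ and $n>K_d$, some layer map with $n$ terms and $L=0$ has at least $(1-K_d/n)\Phi_d(n)$ regular zeros.
\end{prop}

\begin{prop}\label{prop:few}
For $d\ge 2$, the inequalities \eqref{eq:odd} and \eqref{eq:high} hold.
\end{prop}

\begin{lemma}\label{lem:two}
Let $\ell_1,\dots,\ell_n$ be affine functions on $\R^d$. Let each of $f_1,\dots,f_{n'}$ be an affine function plus a linear combination of the $\sigma(\ell_i)$. Then the conditions $\ell_i>0$ and $f_j>0$ have at most
\[
\Phi_d(n)\Phi_d(n')-\delta_d(n)\binom{n'}d
\]
different patterns of truth values on $\R^d$.
\end{lemma}

\begin{proof}
Choose one witness point for each pattern. Subtract a small positive constant from every $f_j$, and then a much smaller one from every $\ell_i$. The witnesses keep their patterns, and now no function vanishes at a witness. Perturb the affine parts of the $f_j$ so that, on each cell $P$ of the $\ell_i$, the $f_j$ define hyperplanes in general position.

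Hyperplanes in general position cut an open convex set $P$ into as many pieces as there are subsets $T$ of them, including the empty one, whose intersection meets $P$. This follows by the usual induction, since adding a hyperplane $H$ adds one piece for each piece of $P\cap H$. Only sets with $|T|\le d$ contribute. A set with $|T|<d$ is counted for at most $\Phi_d(n)$ cells $P$. If $|T|=d$, the intersection point is a regular zero of the layer map $(f_j)_{j\in T}$, so $T$ is counted for at most $\Phi_d(n)-\delta_d(n)$ cells. Summing over $T$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Fix the states of all layers before layer $k$, and consider the points of $B$ with these states. On this set the entries of $A^k$ are affine functions of the input, and so are the outputs of the stable neurons of layer $k$. Lemma \ref{lem:two} therefore applies to the unstable neurons of layers $k$ and $k+1$, after adding dummy functions if there are fewer than $c_k$ or $c_{k+1}$. These two layers multiply the number of patterns by at most $\Phi_d(c_k)\Phi_d(c_{k+1})(1-\eta_k)$. By the case $n'=0$, layer $k$ alone multiplies it by at most $\Phi_d(c_k)$.

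Pairing the layers as $(1,2),(3,4),\dots$ gives the bound $\Pi\prod_{k<s,\ k\text{ odd}}(1-\eta_k)$. Pairing them as $(2,3),(4,5),\dots$ gives the same bound with $k$ even. We take the geometric mean and apply Proposition \ref{prop:few}.

(b) Let $B$ be the unit ball. For $k<s$, let $F_k$ be a layer map with $c_k$ terms, $L=0$ and $z_k$ regular zeros. Replace it by $\beta F_k(\alpha x)$, choosing first $\alpha$ and then $\beta$ large. Each regular zero then has a neighborhood, contained in $B$ and in its cell, that $F_k$ maps affinely onto $B$.

For layer $s$, take $c_s$ hyperplanes in general position all of whose cells meet the interior of $B$. Since $\Phi_d(c_s)<2^{c_s}$, we can orient them so that every cell has an active neuron. Apply this layer to $F_{s-1}\circ\dots\circ F_1$. The result is a network of widths $c_1,\dots,c_s$ with at least $z_1\cdots z_{s-1}\Phi_d(c_s)$ patterns. Each of these occurs at an interior point of $B$ where no $A^k_j$ vanishes. Each has a nonempty set $S_k$ of active neurons in every layer, because the Jacobians of the $F_k$ are invertible there.

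These patterns survive small changes of the weights. Let $W^{s+1}$ be the output weights. On the region with active sets $S_1,\dots,S_s$, the derivative of the output in the first input coordinate is
\[
\sum_{i_1\in S_1,\dots,i_s\in S_s}W^1_{i_1,1}W^2_{i_2,i_1}\cdots W^s_{i_s,i_{s-1}}W^{s+1}_{i_s}.
\]
Different patterns give different polynomials in the weights. After a small generic perturbation, their values are all different. Proposition \ref{prop:many} supplies $z_k\ge(1-K_d/c_k)\Phi_d(c_k)$.
\end{proof}

\begin{rem}
A network has finitely many patterns, and a large enough ball meets all of them. So both parts of Theorem \ref{thm:main} also hold for the maximum global number of regions of networks with widths $c_1,\dots,c_s$.
\end{rem}

\begin{rem}
The bound $2^C$ of \cite{ZLT} equals $R_d(c_1,\dots,c_s)$ exactly when all $c_k\le d$. If some $c_k>d$, then $\Pi<2^C$. Otherwise, compose as above the maps $(|x_1|-1,\dots,|x_{c_k}|-1,x_{c_k+1},\dots,x_d)$, which have $2^{c_k}$ regular zeros. Their affine parts can be carried by additional neurons with large biases, and these are stable.
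\end{rem}

\subsection{A layer with a zero in almost every cell}\label{sec:many}

Let $M=\lfloor n/2\rfloor-2$ and $N=2M+4\le n$. We identify $\R^d$ with the space of monic real polynomials $p$ of degree $d$. For any polynomial $q$, let $\tilde q$ be the function that agrees with $q$ at the integers and is affine between consecutive integers. For fixed $t$, the value $\tilde p(t)$ is an affine function of $p$.

For $j\ge1$, let $\nu(j)$ be the exponent of the largest power of $2$ dividing $j$, and put $\nu(0)=0$. For $i\ge 0$ define
\[
\tau_i=(3d)^{-i},\qquad \omega_i=1+\tfrac12\sum_{0\le l<i}\tau_l .
\]
Given a small $\eps>0$, put
\[
\rho_j=\eps^{\omega_{\nu(j)}},\qquad \xi_0=0,\qquad \xi_{j+1}=\xi_j+\eps^{\tau_{\nu(j)}}\qquad(0\le j\le M),
\]
and let $u_j=(1,\xi_j,\dots,\xi_j^{d-1})$ for $0\le j\le M+1$. We take $\eps$ so small that all $\rho_j<1/4$ and all $\xi_j\le1$. Consider the following affine functions of $p$:
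\[
\alpha_j=\tilde p(j+\rho_j),\qquad \beta_j=\tilde p(j+1-\rho_j),
\]
\[
E_j=p(j)\,u_j,\qquad G_j=-\frac{\rho_j}{1-2\rho_j}\bigl(\beta_ju_j+\alpha_ju_{j+1}\bigr).
\]
We have $(1-2\rho_j)p(j)=(1-\rho_j)\alpha_j-\rho_j\beta_j$ and $(1-2\rho_j)p(j+1)=(1-\rho_j)\beta_j-\rho_j\alpha_j$. Hence
\begin{equation}\label{eq:diff}
\begin{aligned}
E_j-G_j&=\alpha_j\,\frac{(1-\rho_j)u_j+\rho_ju_{j+1}}{1-2\rho_j},\\
E_{j+1}-G_j&=\beta_j\,\frac{\rho_ju_j+(1-\rho_j)u_{j+1}}{1-2\rho_j}.
\end{aligned}
\end{equation}

Let $t_1<\dots<t_N$ list the numbers $0$, $M+1$, and $j+\rho_j$, $j+1-\rho_j$ for $0\le j\le M$. Let $Y_0,\dots,Y_N$ be the sequence
\[
0,\ E_0,\ G_0,\ E_1,\ G_1,\ \dots,\ G_M,\ E_{M+1},\ 0 .
\]
By \eqref{eq:diff}, $Y_i-Y_{i-1}=\tilde p(t_i)\,v_i$ for constant vectors $v_i$. Our layer map is
\begin{equation}\label{eq:abel}
F(p)=\sum_{i=1}^N\sigma(\tilde p(t_i))\,v_i=\sum_{i=1}^{N-1}\bigl(\mathbf 1_{\tilde p(t_i)>0}-\mathbf 1_{\tilde p(t_{i+1})>0}\bigr)Y_i(p),
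\end{equation}
where the second form follows by summation by parts. Thus a sign change of $\tilde p$ across $[j-\rho_{j-1},j+\rho_j]$ contributes $\pm E_j$, and a sign change across $[j+\rho_j,j+1-\rho_j]$ contributes $\pm G_j$.

For $a,b\in\{1,\dots,M\}$, put
\[
w(a)=\max\{\nu(a-1),\nu(a)\},\qquad \mu(a,b)=\min\{w(a),\nu(b)\}.
\]
Call a $d$-element set $A\subseteq\{1,\dots,M\}$ {\em admissible} if
\[
|a-c|>2^{1+\mu(a,b)}\qquad\text{for all }a\in A\text{ and }b,c\in A\setminus\{a\},
\]
where $b=c$ is allowed. In particular, its elements differ by at least $3$.

\begin{lemma}\label{lem:zero}
The following holds for all sufficiently small $\eps$. Let $A$ be admissible, and for each $a\in A$ let $I_a$ be either $[a-\rho_{a-1},a+\rho_a]$ or $[a+\rho_a,a+1-\rho_a]$. Then $F$ has a regular zero $p$ for which the sequence $\tilde p(t_1),\dots,\tilde p(t_N)$ changes sign exactly across the intervals $I_a$.
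\end{lemma}

\begin{proof}
We first introduce coordinates. Let $r=(r_a)\in\prod_{a\in A}[a-1,a+1]$. These intervals are disjoint, and a polynomial $q$ with $\tilde q(r_a)=0$ has a root in $[a-1,a+1]$. So no nonzero polynomial of degree less than $d$ satisfies all $d$ conditions $\tilde q(r_a)=0$. It follows that exactly one monic polynomial $p_r$ of degree $d$ satisfies them, and that $p_r$ depends continuously on $r$. It has one simple root in each interval and no other roots.

In particular, $\tilde p_r$ has nonzero slope on each of $[a-1,a]$ and $[a,a+1]$ that contains $r_a$. By compactness, these slopes are bounded away from zero, and $\tilde p_r$ is bounded on $[0,M+1]$, uniformly in $r$. These bounds do not involve $\eps$. If every $r_a$ lies in the open interval $(a-1,a+1)$, then all $p_r(a\pm1)\ne0$, and $\tilde p_r(t)$ has the sign of $\prod_a(t-r_a)$.

Now let $Q=\prod_aI_a$. For $r$ in the interior of $Q$, all the $p_r$ lie in one cell $P$, which has the required sign changes. Let $Y^{(a)}$ be $E_a$ or $G_a$ according to the choice of $I_a$. By \eqref{eq:abel} and continuity,
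\[
F(p_r)=\sum_{a\in A}\pm Y^{(a)}(p_r)\qquad(r\in Q),
\]
with signs independent of $r$.

Fix $a\in A$ and put $g_a(\xi)=\prod_{c\in A\setminus\{a\}}(\xi-\xi_c)$. The coefficients of $g_a$ define a linear functional $\lambda_a$ with $\lambda_a(u_j)=g_a(\xi_j)$. The $d$ functionals $\lambda_a$ are independent. We determine the sign of $\lambda_a(F(p_r))$ when $r_a$ is an endpoint of $I_a$.

Let $b\in A\setminus\{a\}$. Since $g_a(\xi_b)=0$ and $|g_a(\xi_{b+1})|\le\xi_{b+1}-\xi_b$,
\begin{equation}\label{eq:error}
|\lambda_a(Y^{(b)})|=O\bigl(\eps^{\omega_{\nu(b)}+\tau_{\nu(b)}}\bigr).
\end{equation}
Let $\Delta$ be the slope of $\tilde p_r$ at $r_a$. Its sign depends only on the position of $a$ in $A$. By \eqref{eq:diff}, at the endpoints of $I_a$ we have
\[
Y^{(a)}=\begin{cases}
\rho_{a-1}\Delta\,u_a&\text{if }r_a=a-\rho_{a-1},\\
-\rho_a\Delta\,u_a&\text{if }r_a=a+\rho_a,\\
\rho_a\Delta\,u_{a+1}&\text{if }r_a=a+1-\rho_a.
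\end{cases}
\]
The values $g_a(\xi_a)$ and $g_a(\xi_{a+1})$ have the same sign. So $\lambda_a(Y^{(a)})$ has constant and opposite signs on the two corresponding facets of $Q$.

Write $\mu=\mu(a,b)$. For each $c\in A\setminus\{a\}$, admissibility gives a multiple of $2^{\mu+1}$ strictly between $a$ and $c$. Hence $|\xi_a-\xi_c|$ and $|\xi_{a+1}-\xi_c|$ are at least $\eps^{\tau_{\mu+1}}$. On the two facets we obtain
\begin{equation}\label{eq:signal}
|\lambda_a(Y^{(a)})|=\Omega\bigl(\eps^{\omega_{w(a)}+(d-1)\tau_{\mu+1}}\bigr).
\end{equation}
The exponent in \eqref{eq:signal} is strictly smaller than the one in \eqref{eq:error}. Indeed, $(d-1)\tau_{\mu+1}<\tau_\mu/3$, and there are two cases.
\begin{itemize}
\item If $\nu(b)\le w(a)$, then $\mu=\nu(b)$ and $\omega_{w(a)}-\omega_{\nu(b)}\le\frac12\sum_{l\ge\mu}\tau_l\le\frac35\tau_\mu$. This suffices because $\frac35+\frac13<1$.
\item If $\nu(b)>w(a)$, then $\mu=w(a)$ and $\omega_{\nu(b)}-\omega_{w(a)}\ge\frac12\tau_\mu$. This suffices because $\frac13<\frac12$.
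\end{itemize}

There are finitely many choices of $A$, of the interval types, and of $a,b$. So for small $\eps$ and every $a$, the function $\lambda_a(F(p_r))$ is strictly positive on one of the two facets of $Q$ in direction $a$ and strictly negative on the other. The same holds for $\lambda_a(F(p_r)-y)$ when $y\in\R^d$ is close enough to $0$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that $d$ continuous functions on a $d$-dimensional box with this sign property have a common zero. It lies in the interior because the signs are strict. Thus $F(P)$ contains a neighborhood of $0$. As $F$ is affine on $P$, it has a regular zero there.
\end{proof}

\begin{lemma}\label{lem:count}
There are at least $(1-\kappa/M)M^d/d!$ admissible sets, where $\kappa=d(d-1)(4\log_2d+24)$.
\end{lemma}

\begin{proof}
Draw $d$ independent uniform elements of $\{1,\dots,M\}$. For one such element $a$ and $i\ge1$, we have $\Pr(\nu(a)\ge i)\le2^{-i}$ and $\Pr(w(a)\ge i)\le2^{1-i}$. Fix an ordered pair of positions, and call their values $a$ and $c$.

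First consider the event $|a-c|\le2^{1+\mu(a,c)}$, which includes $a=c$. If it occurs with $\mu(a,c)=i$, then $w(a)\ge i$, and $c$ is one of at most five multiples of $2^i$ within distance $2^{i+1}$ of $a$. Its probability is at most
\[
\frac5M\Bigl(1+\sum_{i\ge1}2^{1-i}\Bigr)=\frac{15}M .
\]
Next, if $d\ge 3$, let $\mu^*$ be the maximum of $\mu(a,b)$ over the values $b$ in the other $d-2$ positions. By independence,
\[
\mathbb E\,2^{\mu^*}=1+\sum_{i\ge1}2^{i-1}\Pr(\mu^*\ge i)\le1+\sum_{i\ge1}\min\{1,d2^{-i}\}\le2+\log_2d .
\]
Since $c$ is independent of $(a,\mu^*)$, the event $|a-c|\le2^{1+\mu^*}$ has probability at most $(4\,\mathbb E\,2^{\mu^*}+1)/M\le(4\log_2d+9)/M$. A union bound over the $d(d-1)$ ordered pairs finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
By Lemma \ref{lem:zero}, each admissible set gives $2^d$ regular zeros, and all these zeros lie in different cells. If $N<n$, add a term with $v_i=0$ whose hyperplane avoids them. Since $n-5\le2M\le n$, Lemma \ref{lem:count} gives at least
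\[
\frac{(2M)^d-2\kappa(2M)^{d-1}}{d!}\ge\frac{n^d}{d!}\Bigl(1-\frac{5d+2\kappa}n\Bigr)
\]
regular zeros. Comparing $\sum_{j\le d}n^j/j!$ with a geometric series gives
\begin{equation}\label{eq:phi}
n^d/d!\ge(1-d/n)\,\Phi_d(n).
\end{equation}
Finally, $6d+2\kappa\le K_d$.
\end{proof}

\subsection{Cells that contain no zero}\label{sec:few}

Let $F$ be a layer map \eqref{eq:layer} with $n>d$. For a cell $P$, let $F_P$ be the affine map that agrees with $F$ on $P$, and let $J_P$ be its linear part. If $T$ indexes the hyperplanes $H_i=\{\ell_i=0\}$ that strictly separate $x$ from $P$, then
\begin{equation}\label{eq:cross}
F(x)=F_P(x)+\sum_{i\in T}|\ell_i(x)|\,v_i .
\end{equation}

For an index set $K$, put $H_K=\bigcap_{i\in K}H_i$. The {\em restriction} $F^K$ is the map from $H_K$ to $\R^d/\operatorname{span}(v_i:i\in K)$ induced by $F$. We call $F$ {\em generic} if the $H_i$ are in general position, any $d$ of the $v_i$ are independent, and the affine pieces of every $F^K$ with $0\le|K|<d$ are invertible. Then $F^K$ is itself a generic layer map, in dimension $d-|K|$ and with $n-|K|$ terms.

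Any layer map becomes generic after a small perturbation, first of the $\ell_i$ and $v_i$ and then of $L$. Regular zeros survive this, so from now on $F$ is generic. A cell is {\em good} if it contains a zero of $F$ and {\em bad} otherwise. Thus $\delta_d(n)$ is the least possible number of bad cells.

We identify a vertex $H_S$, $|S|=d$, with its index set $S$. A vertex is {\em perfect} if all $2^d$ cells around it are good. For $e\in\R^d$, it is an {\em $e$-vertex} if $e$ is a combination of the $v_i$, $i\in S$, with strictly positive coefficients. Let $N(e)$ be the number of perfect $e$-vertices.

\begin{lemma}\label{lem:face}
Let $|K|\le d$, and let $P'$ be a cell of the arrangement induced on $H_K$. If the $2^{|K|}$ cells around $P'$ are good, then some $y\in P'$ satisfies $F(y)=-\sum_{i\in K}a_iv_i$ with all $a_i>0$. In particular, for $|K|<d$ the cell $P'$ is good for $F^K$, and perfect vertices in $H_K$ remain perfect for $F^K$.
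\end{lemma}

\begin{proof}
As $x$ runs through the zeros in these cells, the vector $(\ell_i(x))_{i\in K}$ visits every open orthant. No linear functional is positive on all these vectors, so some convex combination $y=\sum_x\theta_xx$ lies in $H_K$. Each $\ell_j$ with $j\notin K$ has the same sign at all the $x$. Therefore $y\in P'$ and
\[
0=\sum_x\theta_xF(x)=F(y)+\sum_{i\in K}\Bigl(\sum_x\theta_x\sigma(\ell_i(x))\Bigr)v_i .
\]
Each inner sum is positive, because the nonzero numbers $\ell_i(x)$ have weighted mean zero.
\end{proof}

\begin{lemma}\label{lem:cone}
{\rm(a)} Let $S$ be a perfect $e$-vertex of a cell $P$, and let $o$ be the zero in $P$. Then the ray from $o$ in direction $-J_P^{-1}e$ leaves $P$, and every hyperplane through its exit point has its index in $S$.

{\rm(b)} No cell has two perfect $e$-vertices. Hence $2^dN(e)\le\Phi_d(n)$.
\end{lemma}

\begin{proof}
(a) For $\emptyset\ne T\subseteq S$, let $x_T$ be the zero in the cell separated from $P$ by exactly the hyperplanes in $T$. By \eqref{eq:cross}, $y_T=-F_P(x_T)$ is a strictly positive combination of the $v_i$ with $i\in T$.

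Work in the basis $(v_i)_{i\in S}$. Subtract from $e$ the largest multiple of $y_S$ that keeps all coordinates nonnegative, and repeat with the support of the remainder in place of $S$. This gives $e=\sum_{h=1}^qa_hy_{T_h}$, with all $a_h>0$ and $T_1\supset\dots\supset T_q\ne\emptyset$. The point $x=\sum_ha_hx_{T_h}/\sum_ha_h$ satisfies $F_P(x)=-e/\sum_ha_h$, so it lies on the ray. Every hyperplane in $T_q$ separates $x$ from $P$, and $x$ lies strictly on the same side as $P$ of every hyperplane outside $S$. This proves (a).

(b) Suppose that $S\ne S'$ are perfect $e$-vertices of one cell, and put $K=S\cap S'$. Let $\bar e$ be the image of $e$ in the target of $F^K$. By Lemma \ref{lem:face}, $S\setminus K$ and $S'\setminus K$ are perfect $\bar e$-vertices of one cell of $F^K$. These index sets are disjoint, which contradicts (a).
\end{proof}

\begin{lemma}\label{lem:plane}
If $d=2$ and $n\ge3$ is odd, then the number $m$ of bad cells is at least $(n-3)/50$.
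\end{lemma}

\begin{proof}
Color the line $H_i$ by the sign of $\det(e,v_i)$. When $e$ turns through the angle $\pi$, all colors are reversed, one at a time. So we can choose $e$, parallel to no $v_i$, such that the color classes have sizes $(n\pm1)/2$. A vertex is an $e$-vertex or a $(-e)$-vertex exactly when its two lines have different colors. Call such a vertex {\em mixed}. There are $(n^2-1)/4$ mixed vertices.

{\em Step 1: at most $10m$ mixed vertices are imperfect.}
Let $P$ be any cell. Call an edge of $P$ {\em useful} if the cell across it is good. If the edge lies on $H_i$, let $x_i$ be the zero in that cell. By \eqref{eq:cross}, the sign of the affine function $\det(e,F_P(\cdot))$ at $x_i$ is opposite to the color of $H_i$.

Suppose that four useful edges, on $H_i,H_j,H_k,H_l$ in this order along the boundary, have alternating colors. Let $U$ be the open convex set defined by the inequalities of $P$ other than those for $H_i$ and $H_k$. It contains $P$, $x_i$ and $x_k$. It does not contain the point $H_i\cap H_k$, which is not a vertex of $P$. If a point of the segment $x_ix_k$ lay on or beyond both $H_i$ and $H_k$, the convex hull of this segment and $P$ would contain $H_i\cap H_k$. So the segment crosses $P$ from the edge on $H_i$ to the edge on $H_k$. In the same way, $x_jx_l$ crosses $P$ between the other two edges. The two segments therefore meet. But $\det(e,F_P(\cdot))$ is positive on one and negative on the other, a contradiction.

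Thus the cyclic sequence of useful edges has at most two color changes. Inserting another edge adds at most two. So $P$ has at most $2+2\beta(P)$ mixed vertices, where $\beta(P)$ is the number of bad cells that share an edge with $P$. The adjacency graph of the bad cells is planar and bipartite, so it has at most $2m$ edges. Summing over the bad cells gives at most $2m+8m$ imperfect mixed vertices. Hence
\begin{equation}\label{eq:planelow}
4N(e)+4N(-e)\ge n^2-1-40m .
\end{equation}

{\em Step 2: most pairs of opposite unbounded cells have Jacobians of opposite signs.}
Number the lines cyclically by slope. Let $P_i$ and $P_i'$ be the two cells whose unbounded edges lie on $H_i$ and $H_{i+1}$. All $n$ lines separate $P_i$ from $P_i'$. Call $i$ {\em exceptional} if
\begin{itemize}
\item[(i)] $H_i$ separates two bad cells whose closures meet, or
\item[(ii)] $P_i$, $P_i'$, or a cell across one of their unbounded edges is bad.
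\end{itemize}
Join two bad cells when their closures meet, and take a spanning forest of this graph. It has at most $m$ edges, and at most two lines separate the ends of each. Every line as in (i) separates the ends of some forest edge, so (i) holds for at most $2m$ indices. Condition (ii) holds for at most $3m$ indices.

Let $i$ be nonexceptional. The cells with an edge on $H_i$ form a ladder with $n$ rungs. Within any two consecutive rungs, all bad cells lie on the same side of $H_i$. So the good cells of the ladder are connected, and a path of good cells joins $P_i$ to $P_i'$. Its length is odd, because $n$ is odd.

Adjacent good cells have Jacobian determinants of opposite signs. Otherwise their two affine maps, which agree on the common line, would send the two open half-planes to disjoint sets, and only one of these could contain $0$. Therefore $\det J_{P_i}\det J_{P_i'}<0$.

{\em Step 3: for nonexceptional $i$, at most one of $P_i,P_i'$ has a perfect $e$-vertex.}
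Let $P$ be either cell and let $o$ be its zero. Traverse the boundary with $P$ on the left. It starts on $H_p$ and ends on $H_q$, where $\{p,q\}=\{i,i+1\}$, and the ordered pair $(p,q)$ is the same for both cells. During the traversal, the direction from $o$ to the moving point sweeps an open arc $\Gamma$ counterclockwise, without repetition.

For a useful edge on $H_j$, the vector $-J_P^{-1}v_j$ is a positive multiple of $x_j-o$ by \eqref{eq:cross}, so it points from $o$ at that edge. The first and last edges are useful. Suppose that $\{j,k\}$ is a perfect $e$-vertex of $P$. Its two edges are useful. By Lemma \ref{lem:cone}(a), applied to each positive combination of $v_j$ and $v_k$, all directions in the cone spanned by $-J_P^{-1}v_j$ and $-J_P^{-1}v_k$ belong to $\Gamma$. They therefore form the subarc of $\Gamma$ between these two directions. It follows that
\[
-J_P^{-1}v_p,\qquad -J_P^{-1}e,\qquad -J_P^{-1}v_q
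\]
are in counterclockwise cyclic order. So the cyclic order of $v_p,e,v_q$ determines the sign of $\det J_P$. By Step 2, this cannot happen for both cells.

By Lemma \ref{lem:cone}(b), exactly $4N(e)$ cells have a perfect $e$-vertex. Hence
\[
4N(e)\le\Phi_2(n)-(n-5m)=\tbinom n2+1+5m,
\]
and the same holds for $-e$. With \eqref{eq:planelow}, this gives $n^2-1-40m\le n^2-n+2+10m$, which is the claim.
\end{proof}

In dimension four we can avoid the parity assumption. We first show that perfect vertices force the $v_i$ to be evenly spread.

\begin{lemma}\label{lem:balance}
Let $d=2$, let $h$ be the number of imperfect vertices, and let $e$ be parallel to no $v_j$. Then $D(e)=\sum_j\sgn\det(e,v_j)$ satisfies $D(e)^2\le16h+6$.
\end{lemma}

\begin{proof}
Let $h_i$ be the number of imperfect vertices on $H_i$, so that $\sum_ih_i=2h$. Put $D_i=\sum_{j\ne i}\sgn\det(v_i,v_j)$. By Lemma \ref{lem:face}, the function $\det(v_i,F(\cdot))$ has sign $-\sgn\det(v_i,v_j)$ at a perfect vertex $\{i,j\}$. If two consecutive vertices on $H_i$ are perfect, the same lemma gives a zero of this function on the edge between them, where it is affine. So the signs alternate along each run of perfect vertices. There are at most $h_i+1$ runs, and hence $|D_i|\le2h_i+1$.

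Put $D=|D(e)|$. When $e$ turns through the angle $\pi$, the value $D(e)$ moves to its negative in steps of $\pm2$. There is one step for each $i$, and its midpoint is $\pm D_i$. Each of the $D$ numbers $D-1,D-3,\dots,1-D$ is the midpoint of a different step. Their absolute values sum to at least $(D^2-1)/2$, so $(D^2-1)/2\le4h+D$. Since $2D\le D^2/2+2$, the lemma follows.
\end{proof}

The next proof counts cones through squared imbalances. This idea is modeled on the identity between convex quadrilaterals and $k$-edges of a planar point set \cite{LVWW,AF}. We derive the version that we need.

\begin{lemma}\label{lem:four}
If $d=4$, the number $h$ of imperfect vertices satisfies $104\,h\ge n^3/12-O(n^2)$.
\end{lemma}

\begin{proof}
Choose $e$ outside the span of every three of the $v_i$. Choose a linear functional $\varphi$ with $\varphi(e)=0$ such that the signs $\zeta_i=\sgn\varphi(v_i)$ are nonzero and $|\sum_i\zeta_i|\le1$. It exists because, among functionals vanishing on $e$, a generic path from $\varphi$ to $-\varphi$ reverses the signs one at a time.

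For $y\in\{\pm1\}^4$, the expression
\[
\psi(y)=1+\sum_{k<l}y_ky_l+y_1y_2y_3y_4
\]
equals $8$ if all entries agree and $0$ otherwise. For a $4$-set $S$, write $e=\sum_{i\in S}a_iv_i$ and $\gamma_i=\sgn a_i$. Since $\sum_{i\in S}a_i\varphi(v_i)=0$, the products $\zeta_i\gamma_i$ do not all agree, so $\psi(\zeta\gamma)=0$. With $\zeta_S=\prod_{i\in S}\zeta_i$, we get
\[
\psi(\gamma)=\psi(\gamma)-\zeta_S\,\psi(\zeta\gamma)=1-\zeta_S+\sum_{\{i,j\}\subset S}(1-\zeta_i\zeta_j)\,\gamma_k\gamma_l,
\]
where $\{k,l\}=S\setminus\{i,j\}$.

Put $\chi_{ijk}=\sgn\det(v_i,v_j,e,v_k)$ and $D_{ij}=\sum_{k\ne i,j}\chi_{ijk}$. Expanding the last argument in $\det(v_i,v_j,e,e)=0$ shows that $\gamma_k\gamma_l=-\chi_{ijk}\chi_{ijl}$. For fixed $\{i,j\}$, the sum of this quantity over all $\{k,l\}$ is $(n-2-D_{ij}^2)/2$. Also, $\sum_S\zeta_S$ is the coefficient of $x^4$ in $\prod_i(1+\zeta_ix)$, which is $\binom{\lfloor n/2\rfloor}2$. Let $V$ be the number of vertices that are $e$-vertices or $(-e)$-vertices. Summing over $S$ gives
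\begin{equation}\label{eq:identity}
8V=\binom n4-\binom{\lfloor n/2\rfloor}2+\sum_{i<j,\ \zeta_i\ne\zeta_j}\bigl(n-2-D_{ij}^2\bigr).
\end{equation}

The last sum has $\lfloor n^2/4\rfloor$ terms. Lemma \ref{lem:balance}, applied to $F^{\{i,j\}}$, gives $D_{ij}^2\le16h_{ij}+6$, where $h_{ij}$ counts the imperfect vertices of that restriction. By Lemma \ref{lem:face}, $\sum_{i<j}h_{ij}\le6h$. On the other hand, Lemma \ref{lem:cone}(b) gives
\[
8(V-h)\le8N(e)+8N(-e)\le\Phi_4(n)=\tbinom n4+\Phi_3(n).
\]
Combining these bounds with \eqref{eq:identity}, we find
\[
104\,h\ge\lfloor n^2/4\rfloor(n-8)-\binom{\lfloor n/2\rfloor}2-\Phi_3(n)=\frac{n^3}{12}-O(n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:few}]
For \eqref{eq:odd} we may assume $n>d$. Fix $K$ with $|K|=d-2$. The planar map $F^K$ has an odd number $n-d+2\ge3$ of terms, so it has at least $(n-d-1)/50$ bad cells by Lemma \ref{lem:plane}. By Lemma \ref{lem:face}, each is a face of a bad cell of $F$. These cells of $F$ are distinct, because their signs outside $K$ differ.

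For \eqref{eq:high}, fix $d\ge4$ and let $n$ be large. By Lemma \ref{lem:four}, each of the $\binom n{d-4}$ restrictions of dimension four has $\Omega(n^3)$ imperfect vertices. They are imperfect for $F$ by Lemma \ref{lem:face}, and each vertex belongs to $\binom d4$ such restrictions. So $F$ has $h=\Omega(n^{d-1})$ imperfect vertices, and each of them is a vertex of a bad cell.

Let $f(P)$ be the number of faces of a cell $P$. Aronov, Matou\v sek and Sharir \cite{AMS} proved that, for fixed $d$, every arrangement of $n$ hyperplanes in $\R^d$ satisfies
\[
\sum_Pf(P)^2=O\bigl(n^d(\log n)^{\lfloor d/2\rfloor-1}\bigr).
\]
If there are $m$ bad cells, the Cauchy--Schwarz inequality gives $h^2\le m\sum_Pf(P)^2$. This proves \eqref{eq:high}.
\end{proof}

\section{Comparison of the bounds}

We spell out the consequences for equal counts. Write $R=R_d(c,\dots,c)$, with $s\ge2$ layers and $d\ge2$, so that $\Pi=\Phi_d(c)^s$.

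{\bf The leading constant.} For $c\ge d^2$ we have $\Phi_d(c)=(1+O(d^2/c))\,c^d/d!$. Theorem \ref{thm:main} therefore gives
\[
R=(1+o(1))\Bigl(\frac{c^d}{d!}\Bigr)^s\qquad\text{whenever }s\,d^2\log d=o(c).
\]
This exceeds the lower bound \eqref{eq:old} by a factor asymptotic to $(d^d/d!)^{s-1}$. The factor is $2^{s-1}$ for $d=2$ and $4.5^{s-1}$ for $d=3$.

{\bf Dependence on the depth.} Suppose that $c-d\ge3$ is odd, or that $d\ge4$ and $c$ is large. Then all $\eta_k$ are equal and positive, so $R/\Pi$ tends to zero exponentially in $s$. For $d=2$ and odd $c>2K_2=448$, we have $\eta_k=\Omega(1/c)$, and the two parts of the theorem give
\[
R=\Pi\cdot\exp\Bigl(-\Theta\Bigl(\frac{s-1}c\Bigr)\Bigr)
\]
with absolute constants. In this case the product bound is asymptotically exact if and only if $s=o(c)$.

{\bf Larger input dimension.} Let $c>81d$, and take $q=\lceil\sqrt{cd}\,\rceil$ and $m=\lfloor c/q\rfloor$ in \eqref{eq:bundle}. Then $(q-d)(m-3)\ge c-9\sqrt{cd}$, so this layer has at least $(c-9\sqrt{cd})^d/d!$ regular zeros. Using it in the proof of Theorem \ref{thm:main}(b), together with \eqref{eq:phi}, gives
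\[
R^{1/(ds)}=\bigl(1-O(\sqrt{d/c})\bigr)\,\Phi_d(c)^{1/d}
\]
uniformly in $d$ and $s$. So the growth rate per layer and per dimension is determined asymptotically whenever $d=o(c)$.

\section{Conclusion and Future Works}

We have determined, up to lower-order terms, the best bound on the local number of linear regions that follows from the input dimension and the numbers of unstable neurons, when these numbers are large compared with the dimension. The product bound has the correct leading constant. In the cases covered by \eqref{eq:odd} and \eqref{eq:high}, it nevertheless overestimates the growth rate in the depth.

The exact maximum remains open. Our upper bound gains nothing over $\Pi$ when $d=2$ and the counts are even, or when $d=3$ and they are odd. For $d\ge3$, our lower bounds on $\delta_d(n)$ fall short of the upper bound $O(n^{d-1})$ from Proposition \ref{prop:many}. We have also not settled the regime in which the counts are a fixed multiple of $d$, which matters for inputs of high dimension.

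\end{document}
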